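\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\UU}{{\mathbb U}}
\newcommand{\lca}{\operatorname{lca}}

\title[Maximum likelihood supertrees from very noisy trees]{Quasi-polynomially many trees suffice for maximum likelihood supertrees under rooted SPR error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Rodrigo proved that maximum likelihood (ML) supertrees are consistent under an exponential model of phylogenetic error. We bound the number of input trees required when error is measured by the rooted subtree prune and regraft (SPR) distance. For every fixed, known value $\beta>0$ of the error parameter, ML recovers any rooted binary tree on $n$ taxa with high probability from $n^{O(\log n)}$ input trees, provided each triple of taxa occurs in a fixed proportion of them. This holds although an input tree on all $n$ taxa is typically $n-O(n^{2/3})$ moves from the true tree, and no method can succeed with $o(n^{1/3})$ such trees. The proof rests on a geometric result: a tree is determined, among all rooted binary trees, by its distances to the trees in any ball of radius $C\log n$, for an absolute constant $C$.

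We also take up Steel and Rodrigo's question of whether matrix representation with parsimony (MRP) is consistent once $\beta$ exceeds a threshold independent of $n$. For rooted SPR, unrooted SPR and TBR error no such threshold exists, and $\beta$ must be of order $\log n$. For nearest-neighbour interchange error one does exist: $\beta\geq15$ suffices.
\end{abstract}

\maketitle

\section{Introduction}

A supertree method is most needed when there are many taxa and the input trees disagree widely. Steel and Rodrigo (2008) treated such disagreement statistically. In their model, which builds on proposals of Holmes (2003) and Cotton and Page (2004), the probability of an input tree decays exponentially, at a rate $\beta$, with its distance from the true tree. They showed that maximum likelihood (ML) is consistent for every $\beta>0$, whereas matrix representation with parsimony (MRP) can fail on six taxa when $\beta$ is small.

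Both results keep the taxon set fixed, and so they leave open how the two methods compare on large problems. The consistency proof counts input trees that are exactly correct, and these can be superexponentially rare. The failure of MRP might be confined to values of $\beta$ near zero. Indeed, Steel and Rodrigo asked whether some $s\in(0,1)$ makes MRP consistent for all $\beta\geq s$, however many taxa there are.

Here we study these matters for the standard rearrangement metrics. Our main result concerns the rooted SPR distance, which is commonly used to measure conflict caused by lateral gene transfer and underlies the supertree method of Whidden, Zeh and Beiko (2014). For fixed $\beta$, an input tree is almost as far from the true tree as any tree can be. Nevertheless, we show that $n^{O(\log n)}$ input trees suffice for ML on $n$ taxa, when the input trees cover the taxa adequately (Theorem~\ref{main}). We give a lower bound of order $n^{1/3}$, but do not determine whether polynomially many trees suffice.

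On the same data MRP can fail, even with unlimited input, unless $\beta$ grows like $\log n$. This is also true for unrooted SPR and TBR, so for these three metrics the answer to Steel and Rodrigo's question is no (Theorem~\ref{incon}). For NNI we obtain a threshold independent of $n$, although our value, $15$, is not in $(0,1)$ (Theorem~\ref{nni}).

The closest earlier work is as follows. Bryant and Steel (2009) observed that the normalising constant of the model depends on tree shape, and computed it for the Robinson--Foulds metric. Ho and Dinh (2021) obtained convergence rates for ML supertrees on a fixed taxon set, using continuous tree distances. In a different model, in which transfers occur at random along the species tree, Daskalakis and Roch (2015) improved on Roch and Snir (2013) by showing that $O(\log n)$ gene trees suffice when the transfer rate is a small constant. They also gave a polynomial lower bound at large rates. Their reconstruction relies on large subtrees that escape transfer, whereas in our setting the number of moves is nearly the number of taxa. Distances of that size were studied for uniformly random trees by Atkins and McDiarmid (2015). We know of no earlier subexponential bound for the rooted SPR exponential model at fixed $\beta$.

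\subsection{Terminology}

All trees are binary and leaf-labelled. A rooted tree on a set $X$ of $n$ taxa carries an extra leaf $\rho$ above its root. An unrooted tree on $n+1$ taxa can be viewed in the same way by naming one taxon $\rho$. The {\em cluster} $C(v)$ is the set of taxa below the vertex $v$, where a vertex counts as lying below itself. We write $\lca$ for lowest common ancestor. The {\em footprint} of a label set $K$ in $T$ is the smallest connected subgraph containing $K$. Suppressing its vertices with one child, other than $\rho$, gives the induced tree $T|K$.

We use four metrics: nearest-neighbour interchange (NNI), rooted and unrooted subtree prune and regraft (rSPR and SPR), and tree bisection and reconnection (TBR). They satisfy $d_{\rm TBR}\leq d_{\rm SPR}\leq d_{\rm rSPR}\leq n$. A ball of radius one contains at most $4n^2$ trees for rSPR, and $O(n^3)$ for TBR.

An {\em agreement partition} of trees $G$ and $T$ (usually called an agreement forest) is a partition of $X\cup\{\rho\}$ into {\em blocks} such that $G|K=T|K$ for each block $K$, and the footprints of the blocks are vertex-disjoint in $G$ and in $T$. It is {\em optimal} if it has as few blocks as possible. This minimum number is $d_{\rm rSPR}(G,T)+1$ (Bordewich and Semple, 2005). If the induced trees need only agree as unrooted trees, it is $d_{\rm TBR}(G,T)+1$ (Allen and Steel, 2001).

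\section{The exponential model on many taxa}

Given a metric $d$, a tree $T$ and $\beta>0$, the exponential model is
\begin{equation}\label{model}
\PP_T[G]=\frac{e^{-\beta d(G,T)}}{Z_T},\qquad Z_T=\sum_G e^{-\beta d(G,T)},
\end{equation}
where $G$ ranges over the trees with the same taxa as $T$. A {\em profile} consists of independent trees $G_1,\ldots,G_k$ on prescribed taxon sets $X_1,\ldots,X_k$. The tree $G_i$ is drawn from (\ref{model}) with $T=T_0|X_i$ and a known parameter $\beta_i$. An {\em ML supertree} is a tree on all the taxa that maximises the probability of the profile, normalising constants included.

Following Steel and Rodrigo, the sets $X_i$ have the {\em covering property} if, for some $\epsilon>0$ and all large $k$, every three taxa (four, for unrooted trees) lie together in at least $\epsilon k$ of $X_1,\ldots,X_k$.

We first quantify how noisy the model is. Let $\UU$ be the uniform distribution on trees, and put $g(G)=n-d_{\rm TBR}(G,T)$. The exponent $2/3$ below was found for $\UU$ by Atkins and McDiarmid (2015).

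\begin{proposition}\label{far}
Let $d$ be rSPR, SPR or TBR. Then $\PP_T[G]\leq e^{\beta g(G)}\,\UU[G]$, and
$$\PP_T[g\geq2h]\leq2^{-h}\quad\text{for every integer }h\geq4e^{\beta}n^{2/3}.$$
In particular, $\EE_T[g]=O(e^\beta n^{2/3})$.
\end{proposition}

\begin{proof}
The first claim holds because $\PP_T[G]$ is proportional to $e^{\beta(n-d(G,T))}$ and $0\leq n-d(G,T)\leq g(G)$.

Any even set of leaves of a binary tree can be paired by disjoint paths in exactly one way: an edge is used precisely when an odd number of the leaves lie on each side of it. A block with $s$ labels therefore provides at least $(s-1)/2$ pairs whose paths are disjoint in both trees. So if $g\geq2h$, some set of $2h$ labels has the same pairing in $G$ as in $T$. By symmetry, all $(2h-1)!!\geq h!$ pairings of a given set are equally likely under $\UU$. Hence
$$\UU[g\geq2h]\leq\binom{n+1}{2h}\frac1{h!}\leq\Bigl(\frac{21n^2}{h^3}\Bigr)^h.$$
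For $h\geq4e^\beta n^{2/3}$ this gives $\PP_T[g\in\{2h,2h+1\}]\leq(21e^{3\beta}n^2/h^3)^h\leq3^{-h}$. Summing over $h$ completes the proof.
\end{proof}

\section{The number of input trees needed by ML supertrees}

In this section trees are rooted and $d=d_{\rm rSPR}$. Define
$$L=\min_{T\neq T_0}\ \sum_{i\,:\;T|X_i\neq T_0|X_i}\min(1,\beta_i)^2.$$

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $T_0$ be any rooted binary tree on $n$ taxa. Suppose a profile is generated under the rSPR exponential model, with arbitrary known $\beta_i>0$ and with $|X_i|\leq m$ for all $i$, where $m\geq3$. Then $T_0$ is the unique ML supertree with probability at least
$$1-(2n)^n\exp\bigl(-L\,m^{-C\log m}\bigr).$$
In particular, suppose that $\beta_i\geq\delta$ for all $i$, where $0<\delta\leq1$, and that every three taxa lie together in at least $\epsilon k$ of the $X_i$. Then the probability of failure is at most $(2n)^{-n}$ whenever
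$$k\geq2\epsilon^{-1}\delta^{-2}\,m^{C\log m}\,n\log(2n).$$
\end{theorem}

We have no useful description of a typical input tree. The next result, proved in the Appendix, makes one unnecessary: evidence separating any two candidate trees can be found close to {\em every} tree.

\begin{proposition}\label{resolve}
There is an absolute constant $C_0$ such that, for any distinct rooted trees $T,T'$ on $n$ taxa, the function
$$f(G)=d(G,T)-d(G,T')$$
is non-constant on every rSPR ball of radius $C_0\log n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $T\neq T'$ be trees on a common set of at most $m$ taxa. The squared Hellinger distance between their distributions is
$$\mathcal H=\frac12\sum_G\Bigl(\sqrt{\PP_T[G]}-\sqrt{\PP_{T'}[G]}\Bigr)^2=\frac12\,\EE_T\bigl[(1-\lambda e^{\beta f/2})^2\bigr],$$
where $\lambda=\sqrt{Z_T/Z_{T'}}$. We claim that
\begin{equation}\label{hell}
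\mathcal H\geq\min(1,\beta)^2\,m^{-C\log m}.
\end{equation}

If $e^\beta\geq16m^2$, then $Z_T$ and $Z_{T'}$ are at most $\sum_{j\geq0}4^{-j}=4/3$. Thus $\PP_T[T]\geq3/4$ and $\PP_{T'}[T]\leq1/4$, which gives $\mathcal H\geq1/15$.

Now suppose that $e^\beta<16m^2$. Let $\mathcal B$ be the set of trees $G$ with $|1-\lambda e^{\beta f(G)/2}|\geq\tanh(\beta/4)$. Two numbers that differ from $1$ by less than $\tanh(\beta/4)$ have ratio less than $e^{\beta/2}$. Since $f$ is integer-valued, it is constant outside $\mathcal B$. By Proposition~\ref{resolve}, every tree is within distance $r=C_0\log m$ of $\mathcal B$. Mapping each tree to a nearest member of $\mathcal B$ reduces its probability by a factor of at most $e^{\beta r}$, and the map is at most $(4m^2)^r$-to-one. Therefore
$$\PP_T[\mathcal B]\geq(4m^2e^\beta)^{-r}\geq(64m^4)^{-r}.$$
As $\tanh(\beta/4)\geq\min(1,\beta)/5$, inequality (\ref{hell}) follows.

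Finally, let $T\neq T_0$ be a tree on all $n$ taxa, and let $\mathcal H_i$ be the squared Hellinger distance for the $i$th input tree. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $T$ is at least as likely as $T_0$ is at most
$$\prod_i(1-\mathcal H_i)\leq\exp(-L\,m^{-C\log m}).$$
There are fewer than $(2n)^n$ choices of $T$. For the last assertion, distinct rooted trees differ on some triple, so $L\geq\epsilon\delta^2k$.
\end{proof}

The number of input trees cannot be reduced below a power of $n$.

\begin{proposition}\label{lower}
Fix $\beta>0$, and let $X_i=X$ and $\beta_i=\beta$ for all $i$. For every $T$ there is a tree $T'\neq T$ such that, if $k=o(n^{1/3})$, every method fails with probability at least $\frac12-o(1)$ under one of $T$ and $T'$.
\end{proposition}

\begin{proof}
For each $G$, fix an optimal agreement partition of $G$ and $T$. At most $2g(G)$ taxa lie in blocks of size greater than one. So there are three taxa each of which does so with probability at most $2\EE_T[g]/(n-2)$. Two of them, $x$ and $y$, do not form a cherry of $T$. Exchange $x$ and $y$ to obtain $T'\neq T$, and note that $Z_{T'}=Z_T$.

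If $\{x\}$ and $\{y\}$ are blocks, the same partition serves for $G$ and $T'$, so $\PP_{T'}[G]\geq\PP_T[G]$. By Proposition~\ref{far}, the variation distance between $\PP_T$ and $\PP_{T'}$ is therefore $O(n^{-1/3})$. For profiles it is $O(kn^{-1/3})$.
\end{proof}

\section{Relation to MRP and its consistency on large taxon sets}

Let $l(\sigma,T)$ be the parsimony score on $T$ of a split $\sigma$, viewed as a binary character. Let $S(G,T)$ be the sum of $l(\sigma,T)$ over the splits of $G$. An MRP tree minimises $\sum_iS(G_i,T|X_i)$; for rooted trees, $\rho$ serves as the outgroup. By the law of large numbers, MRP is consistent under the covering property provided that
\begin{equation}\label{gap}
\EE\bigl[S(G_i,T')-S(G_i,T_0|X_i)\bigr]\geq\tfrac12
\end{equation}
for every $i$ and every tree $T'\neq T_0|X_i$ on $X_i$.

\begin{theorem}\label{incon}
Let $d$ be rSPR, SPR or TBR, and let $n$ be sufficiently large.
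\begin{itemize}
\item[(i)] Let $T_0$ be a caterpillar with $\rho$ at one end. Suppose that every input tree contains all the taxa, and that $\beta_i=\beta\leq\frac1{1000}\log n$ for all $i$. Then the probability that $T_0$ is an MRP tree tends to $0$ as $k\to\infty$.
\item[(ii)] If $\beta_i\geq6\log n$ for all $i$ and the covering property holds, then MRP is consistent for every $T_0$.
\end{itemize}
\end{theorem}

The mechanism in (i) resembles the long-branch attraction of Felsenstein (1978). Single taxa take the minority state more readily than subtrees do, and parsimony groups them together.

\begin{proof}
For (ii), an input tree is incorrect with probability $O(n^{-3})$. The score difference in (\ref{gap}) is at least $1$ for a correct input tree, and is always $O(n^2)$ in absolute value. So (\ref{gap}) holds.

For (i), form $\lfloor n/8\rfloor$ disjoint groups of eight consecutive taxa of $X$ along the caterpillar. In each group in turn, perform the NNI that makes the fourth and fifth taxa a cherry. Call the resulting tree $T_1$. Identify a cluster $\sigma$ with the character that is $1$ on $\sigma$ and $0$ elsewhere, and put
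$$\Delta(\sigma)=l(\sigma,T_0)-l(\sigma,T_1)=\sum_j\Delta_j(\sigma),$$
where $\Delta_j$ is the decrease caused by the $j$th NNI. By the law of large numbers, it suffices to show that $\EE\sum_\sigma\Delta(\sigma)>0$, where $\sigma$ ranges over the clusters of $G\sim\PP_{T_0}$.

{\em Step 1: one group.} The $j$th NNI changes $Ba|cD$ to $ac|BD$. Here $a$ and $c$ are taxa, and $B$ and $D$ are subtrees, rooted towards the central edge. Let $F_B$ and $F_D$ be the state sets assigned to their roots by Fitch's (1971) algorithm. Then $\Delta_j=0$ except in two cases:
\begin{itemize}
\item $\Delta_j=1$ if $a$ and $c$ share a state and $F_B=F_D$ consists of the other state;
\item $\Delta_j=-1$ if $a$ and $c$ have different states, $F_B$ consists of the state of $a$, and $F_D$ consists of the state of $c$.
\end{itemize}
Each of $B$ and $D$ has the form $(x,(x',B''))$, where $B''$ is a taxon $x''$ or has $x''$ as a child of its root. The taxa $x,x',x''$ belong to the group. If all three have state $s$, the root set is $\{s\}$. Conversely, if the root set is $\{s\}$, at least two of them have state $s$. Thus $\Delta_j=1$ when $a$ and $c$ have one state and the other six taxa have the other, while $\Delta_j=-1$ requires three taxa of each state in the group.

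Suppose for a moment that all leaves independently take state $1$ with probability $p\leq\frac12$, and put $q=1-p$. For a rooted subtree, let $\alpha$ and $\omega$ be the probabilities of the root sets $\{1\}$ and $\{0\}$. Induction on the subtree gives $\alpha\leq\omega$. Joining a new leaf at the root changes $(\alpha,\omega)$ to $(p(1-\omega),q(1-\alpha))$. Applying this rule twice,
$$p\omega_B-q\alpha_B=pq\bigl[q(1-\alpha_{B''})-p(1-\omega_{B''})\bigr]\geq\tfrac12pq(q-p),$$
and likewise for $D$. The mean of $\Delta_j$ for such a character is therefore
\begin{equation}\label{psi}
(p\omega_B-q\alpha_B)(p\omega_D-q\alpha_D)\geq\psi(p):=\tfrac14p^2q^2(q-p)^2.
\end{equation}
By symmetry this also holds for $p>\frac12$.

{\em Step 2: very unbalanced clusters.} From now on $p=|\sigma|/n$. Put $p_0=e^{-32\beta}/1000$, and consider the clusters with $\min(p,1-p)<p_0$. We show that their expected contribution to each $\Delta_j$ is non-negative.

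Exchanging two disjoint clusters of a tree takes at most two rSPR moves. So relabelling $G$ by at most eight transpositions changes its probability by a factor of at most $e^{16\beta}$, and preserves its cluster sizes. Up to this factor, we may compute the expected number of these clusters showing a given pattern on the group by replacing the group with eight random distinct taxa.

Suppose that $t<p_0n$ taxa of $X$ have the minority state. If $t\leq2$, the random group cannot contain three of them. If $t\geq3$, it does so with probability at most $56(t/n)^3$, while its fourth and fifth members alone have the minority state with probability at least $\frac12(t/n)^2$. The claim follows from
$$\tfrac12e^{-16\beta}(t/n)^2\geq56e^{16\beta}(t/n)^3.$$

{\em Step 3: the remaining clusters.} Under $\UU$, given the unlabelled shape of $G$, each cluster is a uniformly random subset of $X$ of its size. Such a subset can be obtained by choosing states independently, as in Step 1, and conditioning on an event of probability at least $1/(n+1)$. Changing one state, including that of $\rho$, changes $\Delta$ by at most $2$. By (\ref{psi}) and the bounded differences inequality (McDiarmid, 1989), all clusters satisfy
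\begin{equation}\label{conc}
\Delta(\sigma)\geq\lfloor n/8\rfloor\,\psi(p)-2n^{0.9},
\end{equation}
except with $\UU$-probability at most $2n(n+1)\exp(-n^{0.8}/2)$. Proposition~\ref{far}, with $h=\lceil n^{0.7}\rceil$, shows that the exceptional probability under $\PP_{T_0}$ is at most
$$2^{-h}+e^{2\beta h}\,2n(n+1)\exp(-n^{0.8}/2)=o(n^{-2}).$$

Call a cluster {\em central} if $|p-\frac12|\leq0.001$, and {\em intermediate} if it is not central and $0.001\leq p\leq0.999$. Let $M_0$ and $M$ be the numbers of clusters of these two kinds. For any other cluster with $p_0\leq p\leq1-p_0$, the right side of (\ref{conc}) is positive, since $np_0^2\geq10^{-6}n^{0.936}$. Together with Step 2, this gives an absolute constant $\gamma>0$ with
\begin{equation}\label{total}
\EE\sum_\sigma\Delta(\sigma)\geq\gamma n\,\EE M-2n^{0.9}\,\EE M_0-o(1).
\end{equation}

{\em Step 4: central clusters do not dominate.} Consider tuples $(G,\sigma,x,y,z)$, where $\sigma$ is a cluster of $G$, the taxa $x,y\in\sigma$ are distinct, and $z\in X\setminus\sigma$. Let $A$ be the largest cluster containing $x$ but not $y$, and let $A'$ be the largest containing $z$ but not $y$. Exchange them to obtain a tree $G'$ with the cluster $\sigma'=(\sigma\setminus A)\cup A'$. The map
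$$(G,\sigma,x,y,z)\mapsto(G',\sigma',z,y,x)$$
is an involution, and it changes the probability of the tree by a factor of at most $e^{2\beta}$.

Let $\sigma$ be central, and let $\theta$ be $n/1000$ or $n/50$. There are clusters $R\subset R'\subset\sigma$ with $\theta\leq|R|<2\theta$ and $3\theta\leq|R'|<6\theta$. Each of the at least $\theta^2$ choices of $x\in R$ and $y\in R'\setminus R$ gives $\theta\leq|A|<6\theta$, and hence $0.37\leq|\sigma'|/n\leq0.999$. For fixed $z$, the values of $|\sigma'|/n$ arising from the two choices of $\theta$ differ by at least $0.014$. So for one choice, every resulting $\sigma'$ is intermediate.

Each central cluster thus gives at least $0.499\cdot10^{-6}n^3$ tuples whose images have an intermediate cluster. Any pair $(G',\sigma')$ lies in at most $n^3$ tuples. Therefore
$$\EE M_0\leq3\cdot10^6e^{2\beta}\,\EE M\leq3\cdot10^6n^{0.002}\,\EE M.$$
Every tree has a cluster with $0.1\leq p<0.2$, so $M\geq1$. Hence (\ref{total}) is positive for large $n$.
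\end{proof}

Under NNI error, mistakes remain local when $\beta$ is a large constant, and MRP behaves quite differently.

\begin{theorem}\label{nni}
Let $d$ be the NNI distance. If $\beta_i\geq15$ for all $i$ and the covering property holds, then MRP is consistent for every binary tree $T_0$, on any number of taxa.
\end{theorem}

\begin{proof}
We verify (\ref{gap}) by a Peierls argument, writing $T=T_0|X_i$ and $\beta=\beta_i$. Number the edges of $T$, and let edges keep their numbers under NNI moves. A move then replaces the two ends of its central edge by two new vertices.

{\em Counting.} From a tree with $v$ interior vertices, at most $7^{v+2\ell}$ trees can be reached in $\ell$ moves. This follows by the encoding method of Sleator, Tarjan and Thurston (1992), which Li, Tromp and Zhang (1996) applied to NNI; we include the argument. Give each of the $v+2\ell$ interior vertices that ever exist one of seven labels. The label says either that the vertex survives, or which of its three edges is central in the move that destroys it and which of the two interchanges is made. While moves remain, some edge is named by both of its ends. The move on any such edge commutes with all earlier remaining moves, since they involve neither end. So we may always perform the move on the lowest-numbered such edge, and then read the labels of the two new vertices. The labels, listed in this order, determine the final tree.

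{\em Locality.} For each $G$, fix a shortest sequence of moves from $T$ to $G$. Call an edge {\em active} if it is central in some move, and call a connected component of active edges of $T$ a {\em patch}. Moves in different patches commute. Those in a patch $K$ with $j$ edges number $\ell\geq j$, and they replace $K$ by a tree $G_K$ on its $j+3$ boundary edges. Omitting them gives a tree $G'$ with $d(G',T)\leq d(G,T)-\ell$, and $G$ is determined by $G'$, $K$ and $G_K$. Consequently
$$\PP_T[K\text{ is a patch}]\leq\sum_{\ell\geq j}7^{j+1+2\ell}e^{-\beta\ell}\leq14\,(343e^{-\beta})^j.$$
Say that $K$ {\em touches} an edge $e$ if it contains an end of $e$. A connected set of $j$ interior edges through a given vertex is specified by $2j+3$ binary decisions, so at most $16\cdot4^j$ such sets touch $e$. Let $\xi_e$ be the sum of $1+|K|^2$ over the patches touching $e$. Then
$$\EE\,\xi_e\leq224\sum_{j\geq1}(1+j^2)(1372e^{-15})^j<\tfrac12.$$

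{\em Scores.} Let $E'\neq\emptyset$ be the set of edges of $T$ whose splits are absent from $T'$, and consider $S(G,T')-S(G,T)$ one edge of $G$ at a time. An inactive edge contributes at least $1$ if it is in $E'$, and $0$ otherwise. If a patch $K$ touches no edge of $E'$, then $T$ and $T'$ both contain $K$, with the same taxon sets beyond its boundary edges. The splits of $G_K$ are constant on these sets, so they contribute $0$. For any other patch, each of its $j$ splits has score at most $(j+3)/2\leq j+1$ on $T$, so together they contribute at least $-j^2$. Thus
$$S(G,T')-S(G,T)\geq\sum_{e\in E'}(1-\xi_e),$$
and (\ref{gap}) follows on taking expectations.
\end{proof}

\section{Technical remarks}

{\em Dependence on the metric.} Theorem~\ref{main} does not hold for arbitrary metrics. If all distinct trees are at distance $1$, then $\PP_T$ and $\PP_{T'}$ differ only at $T$ and $T'$. For fixed $\beta$, the number of input trees on $X$ needed to separate them is then of order $(2n-3)!!$.

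{\em Scope of the ML bound.} Theorem~\ref{main} concerns the exact likelihood. Since $Z_T$ depends on the shape of $T$, it makes no claim about the tree minimising $\sum_i\beta_id(G_i,T|X_i)$. Nor does it provide an efficient algorithm; computing even one rSPR distance is NP-hard (Bordewich and Semple, 2005). The constant $C$ given by our proof is very large.

\section{Discussion}

Under rooted SPR error at fixed $\beta$, the advantage of likelihood over MRP is not limited to small $\beta$, and it does not depend on ever observing a correct input tree. ML needs only quasi-polynomially many trees, while MRP is inconsistent on every sufficiently large caterpillar. Under sufficiently weak NNI error, MRP is consistent at every size. The reliability of MRP on large problems thus depends on whether errors are local or can move taxa across the tree.

Three questions remain. The first is whether polynomially many trees suffice in Theorem~\ref{main}. By the proof given there, they would if Proposition~\ref{resolve} held with a bounded radius. The second is whether that proposition extends to unrooted SPR and TBR; our argument uses the fact that the ancestors of a taxon form a single path. The third is whether the NNI threshold can be lowered into the interval $(0,1)$.

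\section{Appendix: Small balls distinguish all trees}

Here we prove Proposition~\ref{resolve}. The plan is to choose three taxa that are close in $T$ and are resolved differently by $T'$. We modify $G$ until they share a block in {\em every} optimal agreement partition with $T$. One further move then increases the distance to $T$ but not the distance to $T'$. The choice of nearby taxa follows the short quartets of Erd\H os et al.\ (1999). Lemma~\ref{ladder} adapts the exchange arguments behind the subtree and chain reductions of Allen and Steel (2001) and Bordewich and Semple (2005).

\subsection{Forests and safe operations}

Fix $T$. A {\em forest} $H$ is a collection of rooted binary trees whose label sets partition $X\cup\{\rho\}$. Its {\em main} tree has $\rho$ above the root, or is $\rho$ alone. The other trees are {\em loose}. Agreement partitions of $H$ and $T$ are defined as before, with each block required to lie in one tree of $H$. Let $\mu(H)$ be the number of blocks in an optimal one. A partition {\em uses} an edge if the edge lies in a footprint, and the {\em top} of a block is the highest vertex of its footprint.

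To {\em cut} at a vertex $x$, delete the edge above $x$ and suppress its parent, unless the parent is $\rho$. The inverse operation is a {\em graft}. It joins a loose tree by a new edge to a new vertex placed directly above a vertex $w\neq\rho$ of another tree, or to $\rho$ if $\rho$ is alone. Two facts follow directly from the definitions.

\begin{itemize}
\item[(A)] If the taxa $x,y,z$ share a block, then $z$ is below $\lca(x,y)$ in $H$ if and only if this is so in $T$.
\item[(B)] Splitting a block at an edge of $H$ or $T$ preserves agreement. If $H'$ is obtained from $H$ by a graft, the agreement partitions for $H$ are exactly those for $H'$ that do not use the new edge. Hence $\mu(H)-1\leq\mu(H')\leq\mu(H)$.
\end{itemize}

Applying (B) with a tree $G$ in place of $T$ shows that any tree obtained from $G$ by grafts and $q$ cuts is within distance $q$ of $G$.

Call a cut {\em safe} if it leaves $\mu$ unchanged, and a graft {\em safe} if it lowers $\mu$. By (B), after a safe operation every optimal partition is a coarsening of one that was optimal before. So a property that holds for all optimal partitions, and is preserved by merging blocks, {\em persists} under safe operations.

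\begin{lemma}\label{climb}
Let $H$ be a forest, let $b\in X$, and let $v$ be an ancestor of $b$ in $T$ at distance $\ell$, possibly $\rho$. There is a sequence of safe operations, with at most $\ell+1$ cuts, after which the footprint in $T$ of the block of $b$ contains $v$ in every optimal partition. The number of loose trees increases by at most one, and does not increase if $v=\rho$.
\end{lemma}

\begin{proof}
Call $b$ {\em anchored} if it shares a block with $\rho$ in every optimal partition. Call it {\em exposed} if it lies in a loose tree whose root is the top of its block in every optimal partition.

If $b$ is neither, consider the tops in $H$ of its block over all optimal partitions. They all lie on the path upward from $b$. Cutting at the lowest one is safe and makes $b$ exposed.

Define the {\em reach} of $b$ as the minimum, over optimal partitions, of the distance in $T$ from $b$ to the top of its block in $T$. Suppose that $b$ is exposed, in the loose tree $R$. We show that safe operations with at most one cut increase its reach. Afterwards, either $b$ is anchored and there is one loose tree fewer, or $b$ is exposed and the number of loose trees has not increased. At most $\ell$ such rounds prove the lemma.

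Take an optimal partition $F$, and let $K$ be the block of $b$. Walk upward in $T$ from the top of $K$ until the footprint of another block $K'$ is first met. If $K'=\{\rho\}$, let $w$ be the child of $\rho$ in $H$; if there is none, the graft below is made to $\rho$. Otherwise the walk ends in the interior of an edge of $T|K'=H|K'$, and we let $w$ be the vertex of $H$ corresponding to the lower end of that edge.

{\em Case 1: $w$ is not in $R$.} Graft $R$ above $w$. The blocks $K$ and $K'$ can now be merged, so the graft is safe. In any new optimal partition, some block $K^*$ uses the new edge, and splitting it there gives an old optimal partition. The footprint of $K^*$ contains the root of $R$. Since $b$ was exposed and footprints are disjoint, $b\in K^*$.

The old block of $b$ is the part of $K^*$ below the new edge. Since $K^*$ induces the same tree in $T$, its top in $T$ is strictly above that of the old block. So the reach has increased. If $b$ is now neither anchored nor exposed, make it exposed by one cut, as above.

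{\em Case 2: $w$ is in $R$.} Let $w=w_0,w_1,\ldots,w_t$ be the path in $R$ up to the top of $K'$. The footprint of $K$ contains the root of $R$ and avoids $w_t$, so no taxon of $K$ is below $w_t$. For $0\leq i\leq t$, obtain $H_i$ by cutting at $w_i$ and grafting what remains of $R$ above $w$.

The partition $F$ does not use the edge above $w_t$, and in $H_t$ we can merge $K$ and $K'$. Hence there is a least $i$ with $\mu(H_i)=\mu(H)-1$. For this $i$ both operations are safe, and $b$ is still exposed after the cut. As in Case 1, its reach increases, and its block uses the new edge in every optimal partition for $H_i$. The number of loose trees is unchanged.

It remains to check that $b$ is exposed in $H_i$. If not, then $i\geq1$, and in some optimal partition the top of its block is either the new vertex (put $j=0$) or $w_j$ with $1\leq j<i$. Cut at this top. Then graft the upper of the two resulting pieces at the place from which $w_i$ was originally cut. The result is $H_j$, and by (B) the partition is still an agreement partition. Thus $\mu(H_j)=\mu(H)-1$, contradicting the choice of $i$.
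\end{proof}

\subsection{Ladders}

We next need places where loose trees can be grafted without changing the optimal partitions. A {\em ladder} in $T$ is an upward path $p_0,p_1,\ldots,p_s$ with $p_s\neq\rho$. Its $i$th {\em rung} is the subtree rooted at the child of $p_i$ other than $p_{i-1}$. The {\em taxa} of the ladder are those of its rungs. A forest {\em contains} the ladder if it has such a path with the same rungs in the same order. What lies below $p_0$ or above $p_s$ may differ from $T$. We use the same names for corresponding vertices.

\begin{lemma}\label{ladder}
\
\begin{itemize}
\item[(i)] Suppose that the main tree of $H$ contains a ladder with $14$ rungs. Then grafting a loose tree above $p_7$ leaves the set of optimal partitions unchanged.
\item[(ii)] Suppose that $H$ contains a ladder with at least $16$ rungs, and let $\Lambda$ be obtained by omitting the lowest seven and the highest seven. Every forest obtained from $H$ by safe operations contains $\Lambda$, and the taxa of $\Lambda$ share a block in each of its optimal partitions.
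\end{itemize}
\end{lemma}

\begin{proof}
Let $Z$ be the taxon set of the ladder. Let $F$ be an optimal partition, for the forest after the graft in (i) and for $H$ in (ii). Split its blocks at the edges above $p_0$ and $p_s$, both in $T$ and in the forest, and in (i) at the new edge as well. This adds at most five blocks. The blocks meeting $Z$ are now contained in $Z$, and all other footprints avoid $p_1,\ldots,p_s$ and the rungs. So $Z$ can be made a single block. By optimality, at most six blocks of $F$ meet $Z$.

It follows that some block $K$ meets two of the lowest seven rungs, and some block $K'$ meets two of the highest seven. In each case the higher of the two rungs is attached at the lca of two taxa of the block, both in $T$ and in the forest. Call these vertices $p$ and $p'$ respectively.

(i) Suppose that a block $K^*$ uses the new edge, and take a taxon $x\in K^*$ in the grafted tree. In the forest, $x$ is below $p'$ but not below $p$. In $T$ it is below both or neither, as $x\notin Z$.

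If $K^*$ is neither $K$ nor $K'$, its footprints avoid $p$ and $p'$. It must then contain a taxon in a rung strictly between them. But the path in $T$ from that taxon to $x$ passes through $p$ or $p'$, a contradiction.

If $K^*=K$, then by (A), $x$ is not below $p$ in $T$. The path in $T$ from $x$ to $p$ therefore passes through $p'$, so $K=K'$. Similarly, if $K^*=K'$, then $x$ is below both vertices in $T$, and again $K=K'$. But when $K^*=K=K'$, (A) shows that $x$ is below $p'$ and not below $p$ in $T$, which is impossible.

So no optimal partition uses the new edge, and (i) follows from (B).

(ii) Let $Z'$ be the set of taxa in the rungs strictly between $p$ and $p'$, and put $V=K\cup Z'\cup K'$. Any block other than $K,K'$ whose footprint enters the region between $p$ and $p'$ is contained in $Z'$.

We claim that $H|V=T|V$. The taxa of $V$ below $p$ belong to $K$. By (A), they form the same set in $H$ and $T$, and they induce the same tree. The labels of $V$ not below the ladder child of $p'$ belong to $K'$, and the taxa of $K'$ below that child form the same cluster of $H|K'=T|K'$. Both $H|V$ and $T|V$ are obtained by replacing this cluster with the same tree: the rungs of $Z'$, in order, above the common tree below $p$. This proves the claim. By optimality, $V$ is a block of $F$.

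Thus every optimal partition has a block containing the taxa of $\Lambda$, a taxon $z_-$ from the omitted lower rungs, and a taxon $z_+$ from the omitted upper rungs. This property persists. We show that it prevents any safe operation from damaging $\Lambda$.

In a forest that still contains $\Lambda$, (A) places $z_-$ below the bottom of $\Lambda$, and shows that $z_+$ is not below its top. So every optimal partition uses all edges within $\Lambda$ and its rungs, and the two edges joining them to the rest of the forest. No safe cut removes these edges.

Suppose that a safe graft subdivided an edge in the footprint of the taxa of $\Lambda$. Their block would then contain a taxon $x$ of the grafted tree. By (A), $x$ is below the top of $\Lambda$ in $T$, and hence below its bottom. A taxon of the lowest rung of $\Lambda$ is then below $\lca(x,z_-)$ in the forest but not in $T$, contradicting (A).
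\end{proof}

Put $\tau=2^{71}$ and $\kappa=70\tau$. A ladder is {\em small} if it has $70$ rungs, each with fewer than $\tau$ taxa.

\begin{lemma}\label{exist}
If $|C(v)|\geq\tau$, there is a small ladder below $v$ whose taxa are within distance $O(\log n)$ of $v$. If $|X\setminus C(v)|\geq\kappa$, there is a small ladder whose taxa lie outside $C(v)$ and within distance $O(\log n)$ of $\rho$.
\end{lemma}

\begin{proof}
Descend from $v$ to a larger child $70$ times. This gives a small ladder unless some rung has at least $\tau$ taxa. In that case, start again from the root of that rung. Each restart at least halves the cluster size, which proves the first claim.

For the second, consider the first $70$ subtrees hanging from the path from the root to $v$, or all of them if there are fewer. Either they are the rungs of a small ladder, or one has at least $\tau$ taxa and the first claim applies.
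\end{proof}

\subsection{Proof of Proposition~\ref{resolve}}

Given $G$, we find trees $G_1,G_2$ within distance $O(\log n)$ of $G$ with $f(G_1)\neq f(G_2)$. If $n<5\kappa$, take $T$ and $T'$. So assume that $n\geq5\kappa$.

Call a vertex $v$ of $T$ {\em good} if $|X\setminus C(v)|\geq\kappa$, or if both its children have clusters of size at least $\kappa$. Descendants of good vertices are good. Descend from the root through larger children to the first good vertex, and let $W_T$ be its cluster. Then $|X\setminus W_T|<2\kappa$. Define $W_{T'}$ in the same way from $T'$.

\medskip
{\em Case 1: $T$ and $T'$ differ on $W_T$ or on $W_{T'}$.} By symmetry, assume the former. Let $v$ be a lowest vertex of $T$ with $C(v)\subseteq W_T$ and $T|C(v)\neq T'|C(v)$. Then $v$ is good. The two trees agree on the clusters of its children $v_1$ and $v_2$, so the lcas of these clusters in $T'$ must be comparable. Say that $C(v_2)$ lies below the lca of $C(v_1)$ in $T'$. Then $v_1$ is not a leaf.

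Choose taxa $a,b$ below the two children of $v_1$, and a taxon $c$ below $v_2$. By descending through smaller children, we can take them within distance $\log_2n+2$ of $v$. The taxon $c$ is below $\lca(a,b)$ in $T'$ but not in $T$. So the trees differ on $Y=\{a,b,c\}$.

If $|X\setminus C(v)|\geq\kappa$, use Lemma~\ref{exist} to choose one small ladder with taxa outside $C(v)$. Otherwise $v$ is within distance $\kappa$ of $\rho$, and we choose one small ladder below each of $v_1,v_2$. In both situations the ladder taxa are within distance $O(\log n)$ of $\rho$. Moreover, for each $i\in\{1,2\}$, some chosen ladder has no taxon in $C(v_i)$.

Cut these at most $2\kappa$ taxa from $G$, and graft them back so that the resulting tree contains the chosen ladders. Call the middle $56$ rungs of each its {\em core}. Apply Lemma~\ref{climb} to one taxon of each core, with target $\rho$. Then apply it to $a$, $b$ and $c$, with target $v$. After $O(\log n)$ cuts we have a forest $H$ with at most three loose trees. By persistence and Lemma~\ref{ladder}(ii):
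\begin{itemize}
\item $H$ contains the cores;
\item in every optimal partition the core taxa share a block with $\rho$, so the cores lie in the main tree;
\item in every optimal partition $a,b,c$ share a block, since the footprints of their blocks all contain $v$.
\end{itemize}

Divide each core into four sections of $14$ rungs. Graft the loose trees into the middles of distinct sections among the lowest three of one core. By Lemma~\ref{ladder}(i), this gives a tree $G_1$ with the same optimal partitions as $H$.

Now take an optimal agreement partition $F'$ of $G_1$ and $T'$. Since $G_1|Y=T|Y\neq T'|Y$, the set $Y$ does not lie in one block of $F'$. So $F'$ fails to use some edge in the footprint of $Y$ in $G_1$. Let $x$ be the lower end of that edge. The taxa of $Y$ below $x$ all lie in $C(v_i)$ for a single $i$. Choose a core with no taxon in $C(v_i)$.

No taxon $z$ of this core is below $x$. Indeed, if one were, then in an optimal partition for $T$ the block of $z$ and $\rho$ would use the edge above $x$, and so would contain $Y$. As $x$ is strictly below the lca of $Y$ in $G_1$, agreement with $T$ would force $z\in C(v_i)$.

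Cut at $x$. Every optimal partition for $T$ used the deleted edge, so $\mu$ rises by one. The highest section of the chosen core is still intact and in the main tree. Graft the loose tree into its middle to obtain $G_2$. Lemma~\ref{ladder}(i) gives
$$d(G_2,T)=d(G_1,T)+1.$$
On the other hand, $F'$ is still an agreement partition of $G_2$ and $T'$, by (B). So $d(G_2,T')\leq d(G_1,T')$, and hence $f(G_2)>f(G_1)$.

\medskip
{\em Case 2: $T$ and $T'$ agree on $W_T$ and on $W_{T'}$.} Put $W=W_T\cap W_{T'}$, so that $|X\setminus W|<4\kappa$. The set $W$ is a cluster of $T'|W_T=T|W_T$, and hence of $T$. Likewise it is a cluster of $T'$. Both trees induce the same tree $U$ on $W$.

Apply Lemma~\ref{climb} to $G|W$, with $U$ in place of $T$, a taxon of least depth in $U$, and target $\rho$. This gives a tree $J$ on $W$, within distance $O(\log n)$ of $G|W$, such that $\{\rho\}$ is not a block of any optimal agreement partition of $J$ and $U$. Let $\mu$ be the number of blocks in such a partition.

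Obtain $G_1$ from $T$, and $G_2$ from $T'$, by replacing $U$ with $J$. Both are within distance $4\kappa+O(\log n)$ of $G$. Adding $X\setminus W$ to the block of $\rho$ shows that $d(G_1,T)\leq\mu-1$.

Suppose that $G_1$ and $T'$ had an agreement partition $F$ with at most $\mu$ blocks. As $W$ is a cluster of both, at most one block contains labels both inside and outside $W$. Replace the outside labels of that block by $\rho$, and discard the blocks disjoint from $W$. If there is no such block, discard the blocks disjoint from $W$ and add $\{\rho\}$. The result is an agreement partition of $J$ and $U$ with at most $|F|$ blocks. It is therefore optimal, and $|F|=\mu$.

Since $\{\rho\}$ cannot be one of its blocks, $F$ has a block meeting both $W$ and its complement, and no block was discarded. That block contains every label outside $W$ and a taxon of $W$. So $G_1$ and $T'$ coincide when $W$ is contracted to a leaf, which gives $T=T'$, a contradiction.

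Thus $d(G_1,T')\geq\mu$ and $f(G_1)<0$. By symmetry, $f(G_2)>0$. \qed

\end{document}
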